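# A converse for *n*-step mingling: knapsack facets with sequence independent lifting

Claude

*Autonomous unpublished manuscript*

**Abstract** The *n*-step mingling inequalities of Atamtürk and Kianfar (Math Program 132:79–98, 2012) give facets of the mixed-integer knapsack set in which every coefficient is computed by one formula. We ask which other facets can be lifted in this way. Consider a knapsack with positive coefficients, right-hand side *b* > 0, unbounded integer variables and rationally independent data. We prove that a facet of the integer covering polyhedron, extended to the continuous variable, lifts sequence independently over [0, *b*] if and only if it is an *n*-step mingling inequality whose parameters are coefficients of the knapsack. For a full-dimensional packing polytope the answer is a second family, in which every step condition is reversed. With two integer variables, these two lists account for all nontrivial sequence independent facets. We show that the reversed functions can be mingled with upper bounds, and give conditions under which this produces new facets. When one integer variable is free, we classify the sequence independent facets that have a single tight point with a positive continuous variable. They form a larger family, described by telescopic sequences.

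**Keywords** Mixed integer rounding · Mingling · Sequence independent lifting · Tiling · Facet

**Mathematics Subject Classification** 90C11

## 1 Introduction

Lifting extends a facet of a knapsack set to a knapsack set with more variables. In general each new coefficient requires the solution of an integer program and depends on the order in which the variables are treated. Both difficulties are reduced to the evaluation of one function when the lifting function is subadditive [3, 12, 18]. This happens for the continuous cover inequalities of Marchand and Wolsey [17] and the integer cover inequalities of Atamtürk [2]. Atamtürk and Günlük [4] recover these facets by *mingling*, which brings upper bounds into mixed-integer rounding (MIR). Atamtürk and Kianfar [5] combine mingling with the 2-step and *n*-step MIR functions of [9, 14] and obtain the *n-step mingling* facets. All of these results give sufficient conditions. For other facets one usually replaces the lifting function by an approximation, as Agra and Constantino [1] do for knapsacks with two integer variables. Li et al. [16] use exact and approximate functions for a nonlinear extension of the knapsack set.

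Necessary conditions are known in a different model, where integer variables are lifted into a multi-row inequality on continuous variables. There, Basu et al. [7] show that unique lifting is a covering property. Basu, Cornuéjols and Köppe [8] use the Minkowski–Hajós theorem to classify a family of lattice-free simplices with this property; see also [6]. We know of no such classification for knapsack facets in several integer variables.

In this paper, we ask whether *n*-step mingling is the only way to obtain a knapsack facet that lifts sequence independently. We consider facets with an *apex*, that is, with exactly one tight integer point on one side of the knapsack hyperplane. For rationally independent data these include the facets that come from the integer covering polyhedron and from a full-dimensional packing polytope. On the covering side we prove that *n*-step mingling is indeed the only way, so that both the form of the inequalities in [5] and the conditions on their parameters are forced. On the packing side there is exactly one other family, which we call *reversed*. As in [8], the proofs turn a lifting property into a tiling. Here the set that is tiled is the range of the value function.

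The scope of these results should be kept in mind. The inequality being lifted belongs to a knapsack with positive coefficients and must be valid without upper bounds. Bounds and negative coefficients enter during the lifting, as they do in [5]. The theorems assume only an apex, so they apply to rational data as well.

We also show that mingling needs no threshold on the large coefficients, and use this to derive new facets of the bounded mixed-integer knapsack set from the reversed functions. Finally, we classify the sequence independent facets with an apex when one integer variable is free. All functions that occur have two slopes, and hence fall under the two-slope theorem of Gomory and Johnson [11]. Our contribution is to identify them and to prove that the lists are complete.

Sect. 2 reviews *n*-step mingling and lifting. We prove the converse in Sect. 3 and treat the reversed family in Sect. 4. The new facets are in Sect. 5, and the case of a free variable is in Sect. 6. Sect. 7 discusses the limits of the classification.

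## 2 *n*-step mingling and lifting: a brief review

Consider the mixed-integer knapsack set

$$K_\ge:=\Big\{(x,s)\in\mathbb Z_+^N\times\mathbb R_+:\ \sum_{i\in I}a_ix_i+\sum_{j\in J}a_jx_j+s\ge b,\ x\le u\Big\},$$

where $N=I\cup J$, $a_i>0$ for $i\in I$, $a_j<0$ for $j\in J$, and $b>0$. Each bound is a positive integer or infinite. We write $t^+:=\max\{t,0\}$, and $e_i$ for a unit vector.

Let $\alpha\in\mathbb R^n_{>0}$ and $c>0$. Starting from $c^{(0)}:=c$, define

$$z_k:=\lfloor c^{(k-1)}/\alpha_k\rfloor,\qquad c^{(k)}:=c^{(k-1)}-\alpha_kz_k,\qquad r:=c^{(n)}.\tag{1}$$

Whenever we use these quantities we assume that $r>0$ and all $z_k\ge1$. Put $q_k:=z_k+1$, $p_k:=q_{k+1}\cdots q_n$ and $M:=q_1\cdots q_n$, so that $c=\alpha z+r$ and $pz=M-1$. In the recursive form of [5, Remark 2], the *n*-step MIR function is $\mu_{\alpha,c}:=f_1$, where $f_{n+1}(t):=t$ and

$$f_k(t):=rp_k\lfloor t/\alpha_k\rfloor+\min\big\{rp_k,\ f_{k+1}(t-\alpha_k\lfloor t/\alpha_k\rfloor)\big\}.\tag{2}$$

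It is used with $c=b$, under the *step conditions*

$$q_k\alpha_k\le\alpha_{k-1},\qquad k=2,\dots,n.\tag{3}$$

Given $I^+\subseteq I$ and an integer $0\le h\le\sum_{i\in I^+}u_i$, let $A_h$ be the largest total weight of $h$ units of the variables in $I^+$, within their bounds. Then $A_{h+l}\le A_h+A_l$. Take $I^+=\{i\in I:a_i\ge q_1\alpha_1\}$. For $j\in J$ let $h_j$ be the least $h$ with $a_j+A_h\ge0$, or the largest possible $h$ if there is none, and let $\delta_j:=\min\{b,a_j+A_{h_j}\}$. With $\mu=\mu_{\alpha,b}$ and terms collected, the $(n+1)$-step mingling inequality of [5] is

$$\sum_{i\in I}\mu(\min\{a_i,b\})\,x_i+\sum_{j\in J}\big(\mu(\delta_j)-h_j\mu(b)\big)x_j+s\ge\mu(b).\tag{4}$$

For $n=0$ we have $\mu(t)=t$ and read $q_1\alpha_1$ as $b$. This gives the mingling inequality of [4].

Next we recall lifting. Let $C$ be a finite set and

$$Q:=\{(x,s)\in X\times\mathbb R_+:\ ax+s\ge b\}.$$

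Unless stated otherwise, $X=\mathbb Z_+^C$, $a>0$ and $b>0$. Let

$$\pi x+s\ge\pi_0\tag{5}$$

define a facet of $\operatorname{conv}(Q)$. Its value function and lifting function are

$$\Phi(v):=\min_{x\in X}\{\pi x+(v-ax)^+\},\qquad \psi(t):=\pi_0-\Phi(b-t).\tag{6}$$

Validity gives $\pi\ge0$, so the minimum is attained, $\Phi(v)=0$ for $v\le0$, and $\psi(t)=\pi_0$ for $t\ge b$. The function $\Phi$ is nondecreasing, 1-Lipschitz and subadditive, with $\Phi(b)=\pi_0$. In particular $\psi\le\Phi$, so $\psi(a_i)\le\pi_i$. The facet contains a point of $Q$ with $x-e_i\in X$, and therefore

$$\pi_i=\psi(a_i),\qquad i\in C.\tag{7}$$

The least coefficient that a new binary variable of weight $t$ can receive is $\psi(t)$. We call (5) *sequence independent over* $T\subseteq\mathbb R$ if $\psi(\sum_j\tau_j)\le\sum_j\psi(\tau_j)$ for every finite list of weights $\tau_j\in T$. This means that all new variables can receive their least coefficients at once. Equivalently, the order in which binary variables with weights in $T$ are lifted never matters. Applied to the two weights $v$ and $b-v$, the condition reads $\Phi(v)+\Phi(b-v)\le\pi_0$. Since $\Phi$ is subadditive, this is the same as

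$$\Phi(v)+\Phi(b-v)=\pi_0.\tag{8}$$

Call $x\in X$ *tight* if $\pi x+(b-ax)^+=\pi_0$. If exactly one tight point has $ax<b$, we call it the *lower apex* of (5). If exactly one has $ax>b$, we call it the *upper apex*.

The faces $s=0$ and $ax+s=b$ of $\operatorname{conv}(Q)$ project onto the covering polyhedron $\operatorname{conv}\{x\in X:ax\ge b\}$ and the packing polytope $\operatorname{conv}\{x\in X:ax\le b\}$. We call these two faces and the faces $x_i=0$ *trivial*. A nontrivial facet (5) is a *covering facet* if $\pi x\ge\pi_0$ defines a facet of the covering polyhedron. It is a *packing facet* if the packing polytope is full-dimensional and $(a-\pi)x\le b-\pi_0$ defines one of its facets. These are the facets obtained from the two pure integer sets by lifting the continuous variable.

**Proposition 1** *Suppose that $b$ and $a_i$, $i\in C$, are linearly independent over $\mathbb Q$. Then every covering facet has a lower apex and every packing facet has an upper apex. If $|C|=2$, every nontrivial facet has an apex.*

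*Proof* A nontrivial facet has tight points with $ax<b$ and with $ax>b$. For a covering facet, $(\pi,\pi_0)$ is $\kappa$ times an integer vector for some $\kappa$. Each tight $x$ with $ax<b$ then has $b-ax=\pi_0-\pi x\in\kappa\mathbb Z$. For two such points $x,x'$ the ratio $(b-ax)/(b-ax')$ is rational, and independence forces $x=x'$. For a packing facet, apply the same argument to $(a-\pi,b-\pi_0)$ and the tight points with $ax>b$.

Let $|C|=2$, and suppose that $x\ne x'$ are tight with weight below $b$ and $y\ne y'$ are tight with weight above $b$. Then $\pi(x-x')=a(x-x')\ne0$ and $\pi(y-y')=0$. Hence $y-x=\lambda(x-x')+\lambda'(y-y')$ with $\lambda,\lambda'$ rational. This gives $b-ax=\pi(y-x)=\lambda a(x-x')$, contradicting independence. □

## 3 A converse for *n*-step mingling

We first describe the *n*-step MIR function by the intervals on which it increases. We then show that a lower apex, together with (8), forces $\Phi$ to have this description.

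### 3.1 Staircase functions

Let $r>0$ and let $(t_m)_{m\in\mathbb Z}$ satisfy $t_0=0$ and $t_{m+1}-t_m\ge r$. The *staircase* of this sequence is

$$f(t):=rm+\min\{r,t-t_m\}\qquad\text{for }t_m\le t<t_{m+1}.$$

It is continuous, has slope one on the *ramps* $[t_m,t_m+r]$, and is constant between them.

**Lemma 1** *A staircase satisfies*

$$f(t)=\min_m\{rm+(t-t_m)^+\},\qquad f(t+r)-r=\max_m\{rm-(t_m-t)^+\}.\tag{9}$$

*If $(t_m)$ is superadditive, then $f$ is subadditive. If $(t_m)$ is subadditive, then $f(t+r)-r$ is superadditive. If $t_m+t_{M-1-m}=c-r$ for all $m$, then $f(t)+f(c-t)=rM$ for all $t$.*

*Proof* The function $f$ is nondecreasing and 1-Lipschitz, with $f(t_m)=rm=f(t_m+r)-r$. So each term of the minimum is an upper bound, with equality for $t_{m-1}+r\le t\le t_m+r$. Each term of the maximum is a lower bound, with equality for $t_m-r\le t\le t_{m+1}-r$. The next two claims follow from (9) by adding the optimal indices for two arguments. Under the last hypothesis, $t\mapsto c-t$ permutes the ramps. Thus $f(t)+f(c-t)$ is constant, and its value at $0$ is $f(t_{M-1}+r)=rM$. □

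Return to (1) with $n\ge1$. Every integer $m$ can be written uniquely as $m=p\,y(m)$, where $y(m)\in\mathbb Z^n$ and $0\le y_k(m)\le z_k$ for $k\ge2$. Put $t_m:=\alpha\,y(m)$. Each difference $y(m+1)-y(m)$ is one of the vectors

$$w^k:=e_k-\sum_{l>k}z_le_l,\qquad\text{for which}\quad pw^k=1,\quad \alpha w^k=\alpha_k-c^{(k)}+r>r.\tag{10}$$

The function $\mu_{\alpha,c}$ is the staircase of $(t_m)$, whether or not (3) holds. Indeed, $f_n$ has a ramp at each multiple of $\alpha_n$. For $k<n$, by downward induction, the first $p_k$ ramps of $f_{k+1}$ on $\mathbb R_+$ end at $c^{(k)}<\alpha_k$, and (2) repeats them with period $\alpha_k$. Since $y(p_k)=e_k$ and $y(M-1-m)=z-y(m)$, we obtain

$$\mu_{\alpha,c}(\alpha_k)=rp_k,\qquad \mu_{\alpha,c}(t)+\mu_{\alpha,c}(c-t)=rM.\tag{11}$$

Call $\phi:\mathbb R\to\mathbb R$ *admissible* if it is nondecreasing and subadditive, $\phi(0)=0<\phi(b)$, and $\phi(t)\le t$ for $t\ge0$. Say that it is *generated by* $\alpha$ if, in addition, $\phi(t)+\phi(b-t)=\phi(b)$ for all $t$, and for every $v\ge0$ there is $y\in\mathbb Z_+^n$ with

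$$\phi(v)=\sum_k\phi(\alpha_k)y_k+(v-\alpha y)^+,\qquad y_1\le\lceil v/\alpha_1\rceil,\qquad y_k\le z_k\ \ (k\ge2).\tag{12}$$

**Lemma 2** *Under (3), the function $\mu_{\alpha,b}$ is admissible and generated by $\alpha$.*

*Proof* The case $n=0$ is trivial. For $n\ge1$, the vector $y(m+m')$ is obtained from $y(m)+y(m')$ by carries, each of which replaces $q_ke_k$ by $e_{k-1}$. By (3), no carry decreases the weight. So $(t_m)$ is superadditive, and Lemma 1 and (11) give everything except (12).

For $v\ge0$ choose $m$ with $t_{m-1}+r\le v\le t_m+r$. Then $m\ge0$, and $y=y(m)$ satisfies the equation in (12). Moreover $t_{m-1}<v\le t_{p_1\lceil v/\alpha_1\rceil}$, so $y_1=\lfloor m/p_1\rfloor\le\lceil v/\alpha_1\rceil$. □

### 3.2 Facets with a lower apex

The next lemma is the main step. In it, $a$ and $b$ may have any signs and one coordinate of $X$ may be free, provided that the minimum in (6) is attained.

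**Lemma 3** *Let $z$ be the lower apex of (5). Put $r:=b-az$ and $B:=\{y\in X:z-y\in X\}$. Then:*

- (i) *$\Phi(ay+\tau)=\pi y+\tau$ for $y\in B$ and $0\le\tau\le r$;*
- (ii) *the intervals $[\pi y,\pi y+r]$, $y\in B$, have disjoint interiors;*
- (iii) *if (8) holds on an interval $T$ on which $\Phi$ is not constant, these intervals cover $\Phi(T)$;*
- (iv) *if $x\in X\setminus\{z\}$ and $\pi x\le\pi z$, then $a(z-x)>\pi(z-x)$.*

*Proof* Note that $\pi_0=\pi z+r$.

(i) Clearly $\Phi(ay+\tau)\le\pi y+\tau$ and $\Phi(a(z-y)+r-\tau)\le\pi(z-y)+r-\tau$. The left-hand sides add up to at least $\Phi(b)=\pi_0$, so both are equalities.

(ii) Suppose that $\pi y+\tau=\pi y'+\tau'$ with $\tau,\tau'\in(0,r)$. By (i) and monotonicity, $\Phi$ takes this value only once, so $ay+\tau=ay'+\tau'$. Then $x=z-y+y'$ is tight and $b-ax=r-\tau+\tau'>0$. Hence $x=z$ and $y=y'$.

(iii) Let $v\in T$ be such that $\Phi(v)$ is not in the countable set $\{\pi x:x\in X\}$. Let $x$ and $x'$ attain $\Phi(v)$ and $\Phi(b-v)$, and put $s=(v-ax)^+$ and $s'=(b-v-ax')^+$. Then $s>0$. By (8), the point $(x+x',s+s')$ of $Q$ satisfies (5) at equality. Its continuous variable is positive, so it is $(z,r)$. Thus $x\in B$ and $\Phi(v)=\pi x+s\in[\pi x,\pi x+r]$. The intervals therefore cover a dense subset of $\Phi(T)$, and their union is closed by (ii).

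(iv) Since $\pi x<\pi_0$, validity gives $ax<b$. So $x$ is not tight, and $\pi x+b-ax>\pi z+b-az$. □

We also need a simple finite case of de Bruijn's theorem on number systems [10].

**Lemma 4** *Let $z_1,\dots,z_n$ be positive integers and $p_1\ge\dots\ge p_n$. If $y\mapsto py$ is a bijection from $\prod_k\{0,\dots,z_k\}$ onto $\{0,\dots,M-1\}$, then $p_k=\prod_{l>k}(z_l+1)$ for all $k$.*

*Proof* Each $p_k$ is a positive integer. Suppose that the claim holds for the indices above $k$. Their digits represent exactly $0,\dots,D-1$, where $D=\prod_{l>k}(z_l+1)$. Injectivity gives $p_k\ge D$. Hence $D\le M-1$, and $D$ has a representation. It must use an index $l\le k$, so $D\ge p_l\ge p_k$. □

From now on, when $\alpha_k=a_{i_k}$, we identify $y\in\mathbb Z^n$ with the vector that has $y_k$ in position $i_k$ and zeros elsewhere.

**Theorem 1** *Let $X=\mathbb Z_+^C$, $a>0$ and $b>0$, and let (5) be a facet of $\operatorname{conv}(Q)$ with a lower apex. The following are equivalent:*

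- (i) *(5) is sequence independent over $[0,b]$;*
- (ii) *$\psi(t)+\psi(b-t)\ge\psi(b)$ for all $t\in[0,b]$;*
- (iii) *(5) is the mingling inequality (4) for $Q$, for some $n\ge0$ and parameters $\alpha_k=a_{i_k}$, $i_k\in C$, that satisfy (3).*

*Proof* Clearly (i) implies (ii). Assume (ii), so that (8) holds on $[0,b]$. Let $z$ be the apex and $r=b-az$. If $z=0$, then $\Phi(v)=v$ on $[0,b]$ by Lemma 3(i), and (7) gives (iii) with $n=0$.

Otherwise let $i_1,\dots,i_n$ be the support of $z$, in nonincreasing order of $\pi_i$, and put $\alpha_k=a_{i_k}$ and $q_k=z_k+1$. Since $\pi\ge0$, the intervals of Lemma 3 lie in $[0,\pi_0]=\Phi([0,b])$, and hence they tile it. So $y\mapsto\pi y/r$ is a bijection from $B$ onto $\{0,\dots,\pi_0/r-1\}$. Lemma 4 gives

$$\pi_{i_k}=r\,q_{k+1}\cdots q_n.$$

Lemma 3(iv), applied to $x=z-e_n$ and to $x=z-e_{k-1}+q_ke_k$, gives

$$r<\alpha_n,\qquad q_k\alpha_k<\alpha_{k-1}\quad(k=2,\dots,n).$$

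By downward induction, $\sum_{l>k}z_l\alpha_l+r<\alpha_k$ for every $k$. Thus $z$ and $r$ are the quantities (1) for $c=b$, and (3) holds.

By Lemma 3(i), $\Phi$ agrees with $\mu=\mu_{\alpha,b}$ on the ramps with indices $0,\dots,M-1$. Since $\Phi$ is monotone and $\mu$ is constant between ramps, they agree on $[0,b]$. By (8), $\psi=\mu$ on $[0,b]$ as well. Now (7) gives $\pi_i=\mu(\min\{a_i,b\})$ for all $i\in C$, which is (iii).

Assume (iii). By Lemma 2 and (12), $\Phi\le\mu$ on $[0,b]$. For $t\in[0,b]$ it follows that

$$\mu(t)=\pi_0-\mu(b-t)\le\psi(t)\le\Phi(t)\le\mu(t).$$

So $\psi=\min\{\mu,\pi_0\}$ on $\mathbb R_+$, and this function is subadditive there. □

By (ii), whenever such a facet is not of the form (iii), two new variables already show that the order of lifting matters.

*Example 1* For $26x_1+10x_2+s\ge69$, the covering facet $15x_1+6x_2+s\ge42$ has the lower apex $(1,4)$. It is not of the form (iii), because 6 does not divide 15. Indeed $\psi(4)=3$ and $\psi(65)=38$, whereas $\psi(69)=42$. Two binary variables of weights 4 and 65 receive the coefficients $(3,39)$ in one order and $(4,38)$ in the other. □

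## 4 Reversed *n*-step MIR inequalities

In this section we treat facets with an upper apex. Let $n\ge1$, and suppose that the quantities (1) for $\alpha$ and $c$ satisfy

$$c=b+2r,\qquad q_k\alpha_k\ge\alpha_{k-1}\quad(k=2,\dots,n).\tag{13}$$

Thus every inequality in (3) is reversed. We define the *reversed n-step MIR function*

$$\nu(t):=t+r-\mu_{\alpha,c}(t+r).\tag{14}$$

It is evaluated by the same recursion (2).

**Lemma 5** *Under (13), the function $\nu$ is admissible and generated by $\alpha$. Moreover, $\nu(\alpha_k)=\alpha_k-rp_k$ and $\nu(b)=b-r(M-2)$.*

*Proof* Now no carry increases the weight, so $(t_m)$ is subadditive. By Lemma 1, $\nu$ is subadditive. Its slopes are 0 and 1, and $\nu(t_m)=t_m-rm$. By (11), $\nu(t)+\nu(b-t)=b-r(M-2)$. This number is positive, since $b=t_{M-1}-r$ and consecutive $t_m$ differ by more than $r$.

For $v\ge0$ choose $m$ with $t_m-r\le v\le t_{m+1}-r$. Then $\nu(v)=t_m-rm+(v-t_m)^+$. Also $m\ge0$ and $t_{m-1}<v$, so $y(m)$ satisfies (12) as in Lemma 2. □

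**Theorem 2** *Let $X=\mathbb Z_+^C$, $a>0$ and $b>0$, and let (5) be a facet of $\operatorname{conv}(Q)$ with an upper apex. Then (5) is sequence independent over $[0,b]$ if and only if it has the form*

$$\sum_{i\in C}\nu(\min\{a_i,b\})\,x_i+s\ge\nu(b)\tag{15}$$

*for some $n\ge1$, parameters $\alpha_k=a_{i_k}$, $i_k\in C$, and $c$ that satisfy (13).*

*Proof* Sufficiency follows from Lemma 5 exactly as in Theorem 1.

For necessity, let $z$ be the apex, and put $r=az-b$, $\rho=a-\pi$ and $G(v)=v-\Phi(v)$. The function $G$ is nondecreasing. We use the symmetry of [4], under which (5) becomes the inequality $-\rho x+s\ge\pi_0-b$ for the constraint $-ax+s\ge-b$. Since

$$-\rho x+(ax-v)^+=\pi x+(v-ax)^+-v,$$

the new value function at $-v$ is $-G(v)$. It satisfies the analogue of (8) on $[-b,0]$, and $z$ is the new lower apex.

By Lemma 3, $G(ay-\tau)=\rho y-\tau$ for $y\in B$ and $0\le\tau\le r$, and the intervals $[\rho y-r,\rho y]$ have disjoint interiors. They lie in $[-r,\rho z]$ because $G$ is monotone. Those for $y=0$ and $y=z$ cover the two ends, and Lemma 3(iii) covers $G([0,b])=[0,\rho z-r]$ if this is more than a point. So they tile $[-r,\rho z]$.

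Let $i_1,\dots,i_n$ be the support of $z$, in nonincreasing order of $\rho_i$, and put $\alpha_k=a_{i_k}$ and $q_k=z_k+1$. Lemma 4 gives $\rho_{i_k}=rq_{k+1}\cdots q_n$. Lemma 3(iv) now says that $a(x-z)>\rho(x-z)$ whenever $x\ne z$ and $\rho x\ge\rho z$. Taking $x=z+w^k$ and $x=z-e_{k-1}+q_ke_k$ gives

$$\sum_{l>k}z_l\alpha_l+r<\alpha_k,\qquad q_k\alpha_k>\alpha_{k-1}.$$

Thus $z$ and $r$ are the quantities (1) for $c=\alpha z+r=b+2r$, and (13) holds.

The function $G$ agrees with $\mu_{\alpha,c}(v+r)-r$ on $[t_m-r,t_m]$ for $m=0,\dots,M-1$, and by monotonicity also in between. Hence $\Phi=\nu$ on $[0,b]$. Equations (8) and (7) give (15). □

Together with Proposition 1, the two theorems give the classification announced in the introduction.

**Corollary 1** *Let $X=\mathbb Z_+^C$, and let the positive numbers $b$ and $a_i$, $i\in C$, be linearly independent over $\mathbb Q$. A covering facet is sequence independent over $[0,b]$ if and only if it is as in Theorem 1(iii). A packing facet is so if and only if it is as in Theorem 2. If $|C|=2$, no other nontrivial facet is sequence independent over $[0,b]$.*

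*Remark 1* If $n\ge2$ and some inequality in (13) is strict, then (15) is not a mingling inequality (4) for any parameters. Suppose it were, with function $\mu$. Subadditivity of $\mu$ and (12) give $\mu\le\nu$ on $[0,b]$. Since $\nu(t)+\nu(b-t)=\mu(b)\le\mu(t)+\mu(b-t)$, we get $\mu=\nu$ there. But all ramps of $\mu$ have the same length, whereas $\nu$ increases on intervals of lengths $\alpha w^k-r$, and $\alpha w^k-\alpha w^{k-1}=q_k\alpha_k-\alpha_{k-1}$.

*Remark 2* The necessity in both theorems extends to facets of $Q$ with upper bounds added, provided that the inequality is valid for $Q$ and has an apex there. The lifting function $\psi^u$ of the bounded set satisfies $\psi^u\le\psi$, $\psi^u(b)=\pi_0$ and $\pi_i\le\psi^u(a_i)$. So (7) holds, and sequence independence for $\psi^u$ implies (8). These are the only consequences of the two hypotheses that the proofs use.

## 5 Reversed mingling facets for mixed-integer knapsack sets

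We now return to $K_\ge$ and bring in upper bounds and negative coefficients. In this section $I^+:=\{i\in I:a_i\ge b\}$, and $A_h$ refers to this set. For an admissible $\phi$ and $t\le0$ define

$$\hat\phi(t):=\max_h\big\{\phi(\min\{b,t+A_h\})-h\phi(b)\big\}.\tag{16}$$

The term with index $h$ is at most $(1-h)\phi(b)$, so the maximum is attained and $\hat\phi(0)=0$. As in the lifting of covers [2, 17], the following result rests on the subadditivity of $A_h$.

**Theorem 3** *For every admissible $\phi$, the inequality*

$$\sum_{i\in I}\phi(\min\{a_i,b\})\,x_i+\sum_{j\in J}\hat\phi(a_j)\,x_j+s\ge\phi(b)\tag{17}$$

*is valid for $K_\ge$.*

*Proof* We first show that $\hat\phi$ is subadditive. Let $t,t'\le0$, and let $h$ attain $\hat\phi(t+t')$. Let $l$ be the largest integer in $[0,h]$ with $t+A_l\le b$, and put $l'=h-l$. If $t'+A_{l'}\le b$, then $A_h\le A_l+A_{l'}$ gives

$$\hat\phi(t+t')\le\phi(t+A_l)+\phi(t'+A_{l'})-h\phi(b)\le\hat\phi(t)+\hat\phi(t').$$

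Otherwise $l'\ge1$, so $t+A_{l+1}>b$. The terms with indices $l+1$ and $l'$ then give

$$\hat\phi(t)+\hat\phi(t')\ge-l\phi(b)+(1-l')\phi(b)=(1-h)\phi(b)\ge\hat\phi(t+t').$$

Now let $(x,s)\in K_\ge$. Put $h=\sum_{i\in I^+}x_i$, $t=\sum_{j\in J}a_jx_j$ and $v=\sum_{i\in I\setminus I^+}a_ix_i+s$. Then $\min\{b,t+A_h\}+v\ge b$, and so

$$\phi(b)\le\phi(\min\{b,t+A_h\})+\phi(v)\le\hat\phi(t)+h\phi(b)+\phi(v).$$

By subadditivity of $\hat\phi$ and $\phi$, the last expression is at most the left-hand side of (17). □

*Remark 3* Suppose that $\phi(-a_i)\le-\phi(b)$ for all $i\in I^+$. Then $\hat\phi(a_j)$ is attained at the index $h_j$ of Sect. 2. Indeed, for $v<0$ we have $\phi(v)\le\phi(\min\{b,v+a_i\})-\phi(b)$, so the terms do not decrease up to $h_j$. Later terms, if there are any, are at most $-h_j\phi(b)$, and in that case the term at $h_j$ is at least this large. Variables with $\phi(a_i)=\phi(b)$ may be left out of $I^+$ in (16), since adding a unit of one never increases the term.

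For $\phi=\mu_{\alpha,b}$ these observations reduce (17) to (4). For $\phi=\nu$, the relations $r-c=\alpha w^1-q_1\alpha_1$ and $r<\alpha w^1\le\alpha_n$ give $\nu(-c)=-\nu(b)$. So if $a_i\ge c$ for all $i\in I^+$, then (17) is simply (4) with $\nu$ in place of $\mu$ and with the present set $I^+$.

In the next theorem $h_j$ is any index that attains $\hat\phi(a_j)$, and $\delta_j=\min\{b,a_j+A_{h_j}\}$. The facet statement for $\mu_{\alpha,b}$ is essentially [5, Theorem 2]. We include it because one proof covers both families.

**Theorem 4** *Let $n\ge1$, and let $\phi$ be $\mu_{\alpha,b}$ under (3) or $\nu$ under (13). Inequality (17) is facet-defining for $\operatorname{conv}(K_\ge)$ if the following conditions hold:*

- (i) *$\alpha_k=a_{i_k}$ with $i_k\in I\setminus I^+$ for $k=1,\dots,n$;*
- (ii) *$\alpha_1u_{i_1}\ge b$, and $\alpha_1u_{i_1}\ge b-\delta_j$ for all $j\in J$;*
- (iii) *for $k=2,\dots,n$, $u_{i_k}\ge q_k$ if $\phi=\mu_{\alpha,b}$, and $u_{i_k}\ge2q_k-2$ if $\phi=\nu$.*

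*In that case (17) dominates every valid inequality with the same right-hand side and the same coefficients on $s$, on $x_{i_1},\dots,x_{i_n}$ and on $I^+$.*

*Proof* For $v\ge0$ let $P(v)$ be the point with $x=y$ and $s=(v-\alpha y)^+$, where $y$ is given by (12). It contributes $\phi(v)$ to the left-hand side of (17). Consider the following $|N|+1$ points:

- If $\phi=\mu_{\alpha,b}$, the points $(z,r)$ and $(z+w^k,0)$ for $k=1,\dots,n$.
- If $\phi=\nu$, the points $(z,0)$ and $(z-w^k,\alpha w^k-r)$ for $k=1,\dots,n$.
- For $i\in I^+$, the point $(e_i,0)$.
- For $i\in I\setminus(I^+\cup\{i_1,\dots,i_n\})$, the point $P(b-a_i)$ with $x_i=1$ added.
- For $j\in J$, the point $P(b-\delta_j)$ with $x_j=1$ and the $h_j$ heaviest units of $I^+$ added.

Conditions (ii) and (iii) ensure that the bounds hold. The first $n+1$ points are feasible and satisfy (17) at equality by (10), (11) and Lemma 5. The remaining points are feasible by construction, and satisfy (17) at equality because $\phi(t)+\phi(b-t)=\phi(b)$.

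The first $n+1$ points are affinely independent because $w^1,\dots,w^n$ are linearly independent. Each later point uses a variable that is zero in all earlier ones. So (17) defines a facet.

Finally, each point of the last two kinds has exactly one nonzero integer variable outside $I^+\cup\{i_1,\dots,i_n\}$. The coefficient of that variable therefore cannot be smaller than in (17). □

*Example 2* Let $K_\ge$ be defined by

$$40x_1+35x_2+17x_3+9x_4+5x_5+12x_6-30x_7-62x_8-80x_9+s\ge29,$$

with $u_1=u_2=1$. Take $\alpha=(17,9,5)$. Since $\alpha_2\lceil b^{(1)}/\alpha_2\rceil=18>17$, these parameters are not allowed in [5]. However, (13) holds with $c=33$, $z=(1,1,1)$ and $r=2$. We find

$$\nu(29)=17,\quad\nu(17)=9,\quad\nu(9)=5,\quad\nu(5)=3,\quad\nu(12)=8.$$

Here $I^+=\{1,2\}$, and Remark 3 gives $(h_7,h_8,h_9)=(1,2,2)$ and $(\delta_7,\delta_8,\delta_9)=(10,13,-5)$. The values of $\nu$ at these three points are $6$, $8$ and $-1$. Thus

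$$17x_1+17x_2+9x_3+5x_4+3x_5+8x_6-11x_7-26x_8-35x_9+s\ge17$$

is valid, and it defines a facet if $u_3,u_4,u_5\ge2$. □

## 6 Telescopic inequalities

The *n*-step MIR functions were introduced in [14] for a constraint with a free integer variable. In this section, accordingly, $X=\mathbb Z\times\mathbb Z_+^{C\setminus\{1\}}$ and $a_1>0$, while $b$ and the other coefficients are arbitrary. Lemma 3 now produces a tiling of the whole line, and there are more such tilings.

Let $p\in\mathbb Z^n$ with $p_1>0$, and put $d_k:=\gcd(p_1,\dots,p_k)$. Suppose that $d_n=1$ and $q_k:=d_{k-1}/d_k\ge2$ for $k\ge2$. Borrowing a term used for numerical semigroups [15], we call $p$ *telescopic*. The numbers $0,p_k,\dots,(q_k-1)p_k$ represent each class of $d_k\mathbb Z/d_{k-1}\mathbb Z$ once. So every integer $m$ is uniquely $p\,y(m)$, with $y(m)\in\mathbb Z^n$ and $0\le y_k(m)<q_k$ for $k\ge2$.

Let $\alpha\in\mathbb R^n$ and $t_m:=\alpha\,y(m)$. Let $z\in\mathbb Z^n$ have $z_k=q_k-1$ for $k\ge2$, and put $r:=b-\alpha z$. Suppose that

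$$0<r\le t_1,\qquad q_k\alpha_k\le t_{q_kp_k}\quad(k=2,\dots,n).\tag{18}$$

A carry now replaces $q_ke_k$ by $y(q_kp_k)$, which is supported on indices below $k$. By (18) it does not decrease the weight. So $(t_m)$ is superadditive, and $t_{m+1}-t_m\ge t_1\ge r$. We call its staircase $\phi$ a *telescopic function*. By Lemma 1 with $M=pz+1$, it is subadditive and $\phi(t)+\phi(b-t)=\phi(b)=rM$. Also $\phi(\alpha_k)=rp_k$. The *n*-step MIR functions correspond to $p_k=d_k$.

**Theorem 5** *Let $X=\mathbb Z\times\mathbb Z_+^{C\setminus\{1\}}$ and $a_1>0$. If $\phi$ is a telescopic function with $\alpha_k=a_{i_k}$ for distinct indices $i_1=1,i_2,\dots,i_n$, then*

$$\sum_{i\in C}\phi(a_i)x_i+s\ge\phi(b)\tag{19}$$

*defines a facet of $\operatorname{conv}(Q)$ that is sequence independent over $\mathbb R$. Conversely, every facet (5) that has a lower apex and is sequence independent over $\mathbb R$ is of this form.*

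*Proof* Inequality (19) is valid because $\phi$ is nondecreasing and subadditive, $\phi(s)\le s$, and $\phi(a_1x_1)=\phi(a_1)x_1$ for all integers $x_1$. By (9), $\Phi\le\phi$. As in Theorem 1, it follows that $\psi=\Phi=\phi$, now on all of $\mathbb R$.

The point $z$ and the points $z+y(m)-y(m-1)$, $m\in\mathbb Z$, are tight. The differences $y(m)-y(m-1)$ span $\mathbb R^n$, since $y(0)=0$ and $y(p_k)=e_k$. This gives $n+1$ affinely independent tight points. For each other $i\in C$, the point $e_i+y(m)$ is tight when $m$ attains $\phi(b-a_i)$ in (9). So (19) defines a facet.

For the converse, let $z$ be the apex, $r=b-az$ and $\lambda=\pi_1/a_1$. We first check that the minimum in (6) is attained. If $x\in X\setminus\{0\}$ and $ax<r$, then $z+x$ is not tight, so $\pi x>ax$. Taking $x=-e_1$ gives $\lambda<1$. Validity at $z+me_1$ for large $m$ gives $\lambda>0$. For $i\ne1$ there is $x=me_i+m'e_1$ with $m\ge1$ and $0\le ax<r$, and then $m(\pi_i-\lambda a_i)>(1-\lambda)ax\ge0$. Therefore

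$$\pi x+s=\sum_{i\ne1}(\pi_i-\lambda a_i)x_i+\lambda(ax+s)+(1-\lambda)s$$

has compact sublevel sets on $\{(x,s)\in X\times\mathbb R_+:ax+s\ge v\}$, as required.

We have $\Phi(0)=0$ by subadditivity, and (7) and (8) hold as before. Since $\Phi(v+a_1)=\Phi(v)+\pi_1$, the range of $\Phi$ is $\mathbb R$. By Lemma 3, the intervals $[\pi y,\pi y+r]$ tile $\mathbb R$. So, with $p=\pi/r$, the map $y\mapsto py$ is a bijection from $B=\mathbb Z\times\prod_{i\ne1}\{0,\dots,z_i\}$ onto $\mathbb Z$.

We order the indices $i\ne1$ with $z_i\ge1$ by the classical argument for the cyclic case of Hajós's theorem [13]. Suppose that $i_1=1,\dots,i_{k-1}$ have been chosen so that their digits represent exactly the multiples of $d=d_{k-1}$, each once. Then the digits of the remaining indices represent each residue modulo $d$ once. If no index remains, $d=1$. Otherwise $d\ge2$, and with $\zeta=\exp(2\pi\mathrm i/d)$ we have

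$$\prod_{i\text{ remaining}}\big(1+\zeta^{p_i}+\dots+\zeta^{z_ip_i}\big)=1+\zeta+\dots+\zeta^{d-1}=0.$$

Some factor vanishes, so $d$ divides $(z_i+1)p_i$ for that $i$. The residues $0,p_i,\dots,z_ip_i$ are distinct, and hence form the subgroup generated by $p_i$. Thus $z_i+1=d/\gcd(d,p_i)$. We take $i_k=i$ and continue.

The resulting vector $(p_{i_1},\dots,p_{i_n})$ is telescopic, and $B=\{y(m):m\in\mathbb Z\}$. Lemma 3(iv), applied to $x=z-y(1)$ and to $x=z-y(q_kp_k)+q_ke_k$, gives (18). By Lemma 3(i), $\Phi$ is the telescopic function $\phi$. By (8), $\psi=\phi$, and (7) gives (19). □

Facets with an upper apex are obtained from Theorem 5 by the symmetry used in Theorem 2, together with a change of sign of the free variable.

*Example 3* Let $x_1$ be free in Example 1. The vector $p=(5,2)$ is telescopic with $q_2=5$, and $(t_0,\dots,t_5)=(0,4,10,14,20,26)$. With $z=(1,4)$ and $r=3$, condition (18) reads $3\le4$ and $50\le52$. So $15x_1+6x_2+s\ge42$ is now sequence independent over $\mathbb R$. The successive differences of $(t_m)$ are $4,6,4,6,6,\dots$. This is not an *n*-step MIR function, since one whose differences begin with $4,6$ has the difference 4 in every odd position. □

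## 7 Concluding remarks

Among facets with a lower apex of a knapsack with positive coefficients, sequence independence over $[0,b]$ characterizes *n*-step mingling. The step conditions, which enter [5] as hypotheses of a validity proof, are the carry rules of a number system that any such facet must contain. The same argument leads to the reversed and the telescopic inequalities.

The apex assumption cannot be removed once there are three integer variables. For $29x_1+20x_2+10x_3+s\ge34$, the facet $13x_1+9x_2+5x_3+s\ge18$ has two tight points on each side of the knapsack hyperplane. Within $[0,34]$ its value function increases exactly on $[0,5]$, $[10,14]$, $[20,24]$ and $[29,34]$. So (8) holds, $\psi=\Phi$ on $[0,34]$, and the facet is sequence independent over that interval. It belongs to neither family of Sects. 3 and 4, because neither these intervals nor the gaps between them have a common length. We leave open the classification of such facets, and of facets whose validity already depends on upper bounds.
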